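\documentclass[10pt,conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}

\title{A Markov Chain Method for Stronger Infinite Sequences of Non-Shannon-Type Information Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Wang and Sun found an infinite sequence of 4-variable non-Shannon-type information inequalities.
Dougherty, Freiling and Zeger strengthened it, and Csirmaz placed the stronger sequence, together with a quadratic sequence of Mat\'u\v{s}, in the family of book inequalities.
Using a Markov chain of copies, we strengthen every book inequality other than the Zhang-Yeung inequality.
Let $k$ be the multiplier of the Ingleton expression.
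The Dougherty-Freiling-Zeger coefficient $\frac k2(\log_2 k+O(1))$ drops to $\frac k2(\log_2 k-\log_2\log_2 k+O(1))$, and the leading term of the Mat\'u\v{s} coefficient drops from $k^2/2$ to $2k^2/5$.
For any fixed finite list of linear information inequalities and all large $k$, neither improvement is a nonnegative combination of that list, the Shannon-type inequalities and the book inequalities.
\end{abstract}

\section{Introduction}
\label{sec_intr}

Let $a,b,c,d$ be jointly distributed random variables.
All random variables in this paper are discrete and have finite entropy, and juxtaposition denotes a tuple.
Put
\[
\Lambda=I(a;b)-I(a;b|c)-I(a;b|d)-I(c;d),
\qquad
\tau_u=I(a;u|b)+I(b;u|a),
\]
where $u$ is any random variable jointly distributed with $ab$.
The Ingleton inequality $\Lambda\le 0$ holds for ranks of linear subspaces, but it can fail for entropies.
We study information inequalities of the form
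\begin{equation}
\label{eq:form}
k\Lambda\le I(a;b|c)+\alpha\tau_c+\beta\tau_d .
\end{equation}
Since $\tau_c,\tau_d\ge0$, lowering $\alpha$ or $\beta$ for a given $k$ makes the inequality stronger.

The case $(k,\alpha,\beta)=(1,1,0)$ is the Zhang-Yeung inequality \cite{ZY98}.
Mat\'u\v{s} \cite{Mat07} proved (\ref{eq:form}) for every positive integer $k$, with $\alpha=k(k+1)/2$ and $\beta=0$.
By projecting polyhedral cones, Xu, Wang and Sun \cite{XWS08} arrived at a sequence with $k=2^r-1$ in which $\alpha$ and $\beta$ have order $(2+\sqrt2)^r$, roughly $k^{1.77}$.
Dougherty, Freiling and Zeger \cite{DFZ11} reduced both coefficients to $\frac k2(\log_2k+O(1))$.
The book inequalities of Csirmaz \cite{Csi14} include this sequence and that of Mat\'u\v{s}.
Related 5-variable families appear in \cite{CC25}, and computer searches have produced several hundred individual inequalities \cite{DFZ11,Csi16,Cha26}.
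Recently, Takahashi showed that the closure of the entropy region is not semialgebraic.
In the account of this result in \cite{Csi26}, the sequences of Mat\'u\v{s} and of Dougherty, Freiling and Zeger still supply the outer bounds for the two projections of the region considered there.

This paper improves both sequences, and hence also that of Xu, Wang and Sun.
We prove that all $a,b,c,d$ satisfy, for every integer $k\ge2$,
\begin{align}
k\Lambda&\le I(a;b|c)+\frac k2\bigl(\log_2k-\log_2\log_2k+5\bigr)(\tau_c+\tau_d),\label{eq:mainexp}\\
k\Lambda&\le I(a;b|c)+\frac{(k+1)(8k+3)}{20}\,\tau_c .\label{eq:mainquad}
\end{align}
Inequality (\ref{eq:mainexp}) is the asymptotic form of an explicit family, which lowers both coefficients of the exponential sequences for every $k=2^r-1\ge3$.
Its gain lies in the second-order term, whereas (\ref{eq:mainquad}) improves the leading term.
For large $k$, neither gain can be reached by adding a fixed finite list of inequalities to the book inequalities.

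The book inequalities are proved by making many copies of $c$ and $d$ over the fixed pair $ab$.
Our additional step is to hold these copies fixed and to copy $a$ and $b$ alternately.
This produces a Markov chain along which the earlier copies can be used a second time.

\section{Known Infinite Sequences}
\label{sec_known}

We first write the earlier sequences in a common notation.

Take $(a,b,c,d)=(\xi_1,\xi_2,\xi_3,\xi_4)$.
The member of the sequence of \cite[Section V-C]{XWS08} with index $s=r+1$ is (\ref{eq:form}) with
\begin{equation}
\label{eq:xws}
k=2^r-1,\qquad \alpha=A_r-2^r,\qquad \beta=B_r-2^r+1 .
\end{equation}
Here $A_1=3$, $A_2=10$, $B_1=1$, $B_2=4$, and both sequences obey $X_{r+1}=4X_r-2X_{r-1}$.
The sequence of \cite[Theorem 10]{DFZ11} has
\begin{equation}
\label{eq:dfz}
k=2^r-1,\qquad \alpha=r2^{r-1},\qquad \beta=(r-2)2^{r-1}+1 .
\end{equation}
This replaces $A_r$ and $B_r$ by $(r+2)2^{r-1}$ and $r2^{r-1}$.
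These numbers equal $8$ and $4$ at $r=2$ and at most triple at each later step, while $A_r$ and $B_r$ at least triple.
Thus (\ref{eq:dfz}) implies (\ref{eq:xws}).

The book inequalities \cite[Definition 8]{Csi14} are of two kinds.
For a finite nonempty downward closed set $S$ of pairs of nonnegative integers, the first kind reads
\begin{equation}
\label{eq:book}
\sum_{(i,j)\in S}\binom{i+j}{i}\bigl(\Lambda-(i+1)\tau_c-j\tau_d\bigr)\le I(a;b|c).
\end{equation}
The set $\{i+j<r\}$ gives (\ref{eq:dfz}), and the set $\{i<k,\ j=0\}$ gives the sequence of Mat\'u\v{s}.
The second kind is the companion sequence of Mat\'u\v{s},
\begin{equation}
\label{eq:book2}
k\Lambda\le I(b;c|a)+\frac{k(k+1)}2\bigl(I(a;b|c)+I(a;c|b)\bigr),\qquad k\ge1 .
\end{equation}
We also count all forms of (\ref{eq:book}) and (\ref{eq:book2}) with permuted variables as book inequalities.

\section{Theoretical Background}
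\label{sec_back}

This section collects the standard tools in the form we need.

\subsection{Copies}

Two distributions of pairs $(x,y)$ and $(y,z)$ that agree on $y$ can be glued by setting $p(x,y,z)=p(x,y)p(z|y)$.
Then $x$ and $z$ are conditionally independent given $y$.
In particular, one may add to any finite collection of random variables a \emph{copy of $u$ over $y$}.
This is a variable $u'$ such that $u'y$ is distributed as $uy$, and $u'$ is conditionally independent of the whole collection given $y$ \cite{ZY98,DFZ11}.

If $U=u_1\cdots u_N$ and the $u_i$ are conditionally independent given $ab$, then $H(U|ab)=\sum_iH(u_i|ab)$.
Subadditivity of $H(U|a)$ and $H(U|b)$ therefore gives
\begin{equation}
\label{eq:subadd}
\tau_U\le\tau_{u_1}+\cdots+\tau_{u_N}.
\end{equation}

\subsection{Bounds from One Auxiliary Variable}

For random variables $a,b,u,z$ define
\begin{equation}
\label{eq:gamma}
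\Gamma(a,b,u;z)=H(a|bu)+H(b|au)+H(u|ab)+H(a|z)+H(b|z)+H(u|z)-2H(abu|z).
\end{equation}
Expansion into joint entropies shows that
\begin{equation}
\label{eq:gamma2}
\Gamma(a,b,u;z)=I(a;b|z)-I(a;b|uz)+I(a;z|bu)+I(b;z|au)+I(u;z|ab).
\end{equation}
If $I(u;z|ab)=0$, then $I(a;z|bu)=H(z|bu)-H(z|ab)\le I(a;z|b)$, and likewise with $a$ and $b$ exchanged.
Hence
\begin{equation}
\label{eq:gamma3}
\Gamma(a,b,u;z)\le I(a;b|z)-I(a;b|uz)+\tau_z\qquad\text{if } I(u;z|ab)=0 .
\end{equation}

\begin{defi}
Let $\lambda$ be a real number.
A triple $(a,b,u)$ is \emph{$\lambda$-admissible} if $\lambda\le\Gamma(a,b,u;z)$ for every extension of its distribution by a random variable $z$.
\end{defi}

This property depends only on the distribution of the triple.
By (\ref{eq:gamma}), it does not depend on the order of the three variables.
The next lemma is a form of the argument of Makarychev, Makarychev, Romashchenko and Vereshchagin \cite{MMRV02}.

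\begin{lem}
\label{lem_test}
If $I(z;d|abc)=0$, then
\begin{equation}
\label{eq:test}
\Lambda+I(a;b|dz)\le\Gamma(a,b,c;z).
\end{equation}
Consequently, $(a,b,c)$ and $(a,b,d)$ are $\Lambda$-admissible.
\end{lem}

\begin{IEEEproof}
We use the identity
\[
I(x;y|w)-I(x;y|wz)=H(z|w)-H(z|xw)-H(z|yw)+H(z|xyw).
\]
Conditioning reduces entropy, and $H(z|abcd)=H(z|abc)$.
So
\begin{align*}
I(a;b|d)-I(a;b|dz)&\ge H(z|d)-H(z|a)-H(z|b)+H(z|abc),\\
I(c;d)&\ge H(z)-H(z|c)-H(z|d)+H(z|abc).
\end{align*}
The right sides add up to
\[
I(z;a)+I(z;b)+I(z;c)-2I(z;abc)=\Gamma(a,b,c;\emptyset)-\Gamma(a,b,c;z),
\]
where $\emptyset$ denotes a constant variable.
By (\ref{eq:gamma2}), $\Gamma(a,b,c;\emptyset)=I(a;b)-I(a;b|c)$, and (\ref{eq:test}) follows.

Any extension of $abc$ by $z$ can be glued to $abcd$ so that $I(z;d|abc)=0$.
Thus $(a,b,c)$ is $\Lambda$-admissible.
The same holds for $(a,b,d)$ because $\Lambda$ is symmetric in $c$ and $d$.
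\end{IEEEproof}

Combining (\ref{eq:test}) with (\ref{eq:gamma3}) yields
\begin{equation}
\label{eq:branch}
\Lambda\le I(a;b|z)-I(a;b|cz)-I(a;b|dz)+\tau_z\qquad\text{if } I(z;cd|ab)=0 .
\end{equation}
This is the recursion behind the book inequalities; compare \cite[Lemma 14]{Csi14}.

\section{Markov Chain of Copies}
\label{sec_chain}

Repeated use of (\ref{eq:branch}) leaves terms $I(a;b|U)$, where $U$ is a tuple of copies.
The proof of the book inequalities discards these terms.
We now bound them from below.

For an integer $r$, let $f(r)=r(r+1)/2$ if $r\ge0$, and $f(r)=0$ otherwise.
For integers $N\ge1$ and $m\ge0$, put
\begin{equation}
\label{eq:phi}
\varphi(N,m)=m\Bigl(N-\frac12\Bigr)+2^{-N}\sum_{i=0}^N\binom Ni f(m-i).
\end{equation}

\begin{lem}
\label{lem_chain}
Let $u_1,\dots,u_N$ be conditionally independent given $ab$, and suppose that each triple $(a,b,u_i)$ is $\lambda$-admissible.
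Put $U=u_1\cdots u_N$ and $\tau=\frac1N\sum_i\tau_{u_i}$.
Then, for every integer $m\ge0$,
\begin{equation}
\label{eq:chain}
m\lambda\le I(a;b|U)+\varphi(N,m)\,\tau .
\end{equation}
\end{lem}

The proof sums entropy increments along a Markov chain, a device familiar from random walks \cite{KV83}.
It also averages over symmetries, as in \cite[Proposition 4]{Csi14}.

\begin{IEEEproof}
\emph{Step 1: the chain.}
Let $(v_0,v_1)$ be either $(a,b)$ or $(b,a)$.
For $t=1,\dots,m$, add a copy $v_{t+1}$ of $v_{t-1}$ over $v_tU$.
Given $U$, the sequence $v_0,\dots,v_{m+1}$ is a Markov chain.
For each $t$, the tuple $(v_t,v_{t+1},U)$ is distributed as $(a,b,U)$ for one choice of $(v_0,v_1)$, and as $(b,a,U)$ for the other.
In particular, every triple $(v_t,v_{t+1},u_j)$ is $\lambda$-admissible.

Let $\bar H$ and $\bar I$ denote arithmetic means of $H$ and $I$ over the two choices of $(v_0,v_1)$ and the $N!$ numberings of the $u_i$.
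These means satisfy all Shannon-type inequalities and are unchanged by permuting the $u_i$.
Means that involve only $v_t$, $v_{t+1}$ and the $u_i$ do not depend on $t$, and are unchanged by exchanging $v_t$ and $v_{t+1}$.

Write $U_j=u_1\cdots u_j$, with $U_0$ constant, and define
\[
h_j(t)=\bar H(v_t|v_0U_j),\qquad
g_j=h_j(1),\qquad
q_j(t)=h_j(t)-h_N(t),\qquad
\eta_t=h_N(t+1)-h_N(t).
\]
The increments $\eta_t$ telescope, so
\begin{equation}
\label{eq:budget}
\sum_{t=1}^m\eta_t\le\bar H(v_{m+1}|U)-\bar H(v_1|v_0U)=I(a;b|U).
\end{equation}
For $1\le j\le N$, let $\rho_j=g_{j-1}-g_j=\bar I(v_1;u_j|v_0U_{j-1})$.
Conditional independence of the $u_i$ gives
\begin{equation}
\label{eq:rho}
\rho_j=\bar H(u_j|v_0U_{j-1})-\bar H(u_j|v_0v_1)\le\bar I(v_1;u_j|v_0)=\rho_1=\frac\tau2 .
\end{equation}

\emph{Step 2: two boundary estimates.}
By (\ref{eq:rho}),
\begin{equation}
\label{eq:bd1}
q_j(1)=\rho_{j+1}+\cdots+\rho_N\le\frac{(N-j)\tau}2,\qquad 0\le j\le N .
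\end{equation}
Next let $1\le t\le m+1$.
Symmetry in the $u_i$ gives $q_0(t)-q_1(t)=\bar I(u_N;v_t|v_0)$, and
\begin{align*}
\bar I(u_N;v_t|v_0)
&\le\bar H(u_N|v_0)-\bar H(u_N|v_0\cdots v_tU_{N-1})\\
&=\rho_1+\sum_{i=2}^t\bar I(u_N;v_i|v_0\cdots v_{i-1}U_{N-1}).
\end{align*}
The equality uses $\bar H(u_N|v_0v_1U_{N-1})=\bar H(u_N|v_0v_1)$.
We have $\bar H(v_i|v_0\cdots v_{i-1}U_{N-1})\le g_{N-1}$, while $\bar H(v_i|v_0\cdots v_{i-1}U)=g_N$ by the Markov property.
Each term of the sum is therefore at most $\rho_N\le\tau/2$.
Hence
\begin{equation}
\label{eq:bd2}
q_0(t)-q_1(t)\le\frac{t\tau}2 .
\end{equation}

\emph{Step 3: the recurrence.}
Let $1\le j\le N$ and $1\le t\le m$.
Apply admissibility of $(v_t,v_{t+1},u_j)$ with $z=v_0U_{j-1}$, and take means.
By (\ref{eq:gamma}),
\begin{equation}
\label{eq:applied}
\lambda\le2g_1+\bar H(u_j|v_0v_1)+h_{j-1}(t)+h_{j-1}(t+1)+\bar H(u_j|z)-2\bar H(v_tv_{t+1}u_j|z).
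\end{equation}
The chain rule gives
\[
\bar H(v_tv_{t+1}u_j|z)=\bar H(u_j|z)+h_j(t+1)+\bar H(v_t|v_{t+1}v_0U_j).
\]
In the last term we condition on all of $U$ and use the Markov property:
\[
\bar H(v_t|v_{t+1}v_0U_j)\ge\bar H(v_t|v_{t+1}v_0U)=h_N(t)+g_N-h_N(t+1)=g_N-\eta_t .
\]
Substituting in (\ref{eq:applied}) and using the first equality in (\ref{eq:rho}), we obtain
\[
\lambda\le2(g_1-g_N)-\rho_j+h_{j-1}(t)+h_{j-1}(t+1)-2h_j(t+1)+2\eta_t .
\]
By (\ref{eq:rho}),
\[
2(g_1-g_N)-\rho_j=\rho_j+2\sum_{i\ne j}\rho_i-\tau\le\Bigl(N-\frac32\Bigr)\tau .
\]
Since $h_N(t)+h_N(t+1)-2h_N(t+1)=-\eta_t$, it follows that
\begin{equation}
\label{eq:rec}
\lambda\le\Bigl(N-\frac32\Bigr)\tau+\eta_t+q_{j-1}(t)+q_{j-1}(t+1)-2q_j(t+1).
\end{equation}

\emph{Step 4: solving the recurrence.}
For $0\le j\le N$ and $0\le r\le m$, put
\[
Q_j(r)=q_j(r+1)-\frac{(N-j)\tau}2+r\Bigl(\lambda-\Bigl(N-\frac12\Bigr)\tau\Bigr)-\sum_{t=1}^r\eta_t .
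\]
Then (\ref{eq:bd1}), (\ref{eq:bd2}) and (\ref{eq:rec}) become, respectively,
\[
Q_j(0)\le0,\qquad
Q_0(r)\le Q_1(r)+\frac{r\tau}2,\qquad
2Q_j(r)\le Q_{j-1}(r-1)+Q_{j-1}(r)\quad(j,r\ge1).
\]
The second relation and the case $j=1$ of the third give $Q_0(r)\le Q_0(r-1)+r\tau$.
Hence $Q_0(r)\le f(r)\tau$.
Induction on $j$ now yields
\[
Q_j(r)\le\tau\,2^{-j}\sum_{i=0}^j\binom ji f(r-i).
\]
Indeed, the case $r=0$ is the first relation, and the case $r\ge1$ follows from the third relation and Pascal's rule.
Finally take $j=N$ and $r=m$.
Since $q_N(m+1)=0$, this bound and (\ref{eq:budget}) give (\ref{eq:chain}).
\end{IEEEproof}

We will need the values
\begin{equation}
\label{eq:values}
\varphi(N,0)=0,\qquad \varphi(N,1)=N-\frac12+2^{-N},\qquad \varphi(1,m)=\frac{m(m+1)}2 .
\end{equation}
For a general estimate, note that $f(r)\le r(r+1)/2$ for every integer $r$.
The binomial distribution in (\ref{eq:phi}) has mean $N/2$ and variance $N/4$, so
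\begin{equation}
\label{eq:phibound}
\varphi(N,m)\le m\Bigl(N-\frac12\Bigr)+\frac12\Bigl[\Bigl(m-\frac N2\Bigr)^2+\frac N4+m-\frac N2\Bigr]
=\frac{m(m+N)}2+\frac{N(N-1)}8 .
\end{equation}

\section{New $4$-variable Non-Shannon-Type Information Inequalities}
\label{sec_res}

We first combine Lemma~\ref{lem_chain} with the recursion (\ref{eq:branch}) in general.
We then treat the exponential and the quadratic sequences, and compare the outcome with the known inequalities.

\subsection{Inequalities Indexed by Binary Trees}

Consider a finite rooted tree in which every node has either two children or none.
Label the root by the one-letter word $c$, and the children of a node $w$ by the words $wc$ and $wd$.
If $w$ has $i$ letters $c$ and $j$ letters $d$, put $|w|=i+j$ and $T(w)=i\tau_c+j\tau_d$.

\begin{thm}
\label{thm_tree}
Let $\mathcal I$ and $\mathcal L$ be the sets of inner nodes and of leaves of such a tree.
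Choose an integer $m_w\ge0$ for each leaf $w$.
Then all $a,b,c,d$ satisfy
\begin{equation}
\label{eq:tree}
\Bigl(|\mathcal I|+\sum_{w\in\mathcal L}m_w\Bigr)\Lambda
\le I(a;b|c)+\sum_{w\in\mathcal I}T(w)+\sum_{w\in\mathcal L}\frac{\varphi(|w|,m_w)}{|w|}\,T(w).
\end{equation}
\end{thm}

\begin{IEEEproof}
For a word $w$, extend $abcd$ by successively adding one copy over $ab$ of each letter of $w$.
Let $U_w$ be the tuple of these copies, and put $x_w=I(a;b|U_w)$.
At the root, $x_c=I(a;b|c)$.

We have $I(U_w;cd|ab)=0$.
Moreover, $(a,b,U_wc)$ is distributed as $(a,b,U_{wc})$, and likewise for $d$.
By (\ref{eq:branch}) and (\ref{eq:subadd}),
\[
\Lambda\le x_w-x_{wc}-x_{wd}+T(w),\qquad w\in\mathcal I .
\]
By Lemmas~\ref{lem_test} and~\ref{lem_chain},
\[
m_w\Lambda\le x_w+\varphi(|w|,m_w)\,\frac{T(w)}{|w|},\qquad w\in\mathcal L .
\]
In the sum of all these inequalities, every $x_w$ cancels except that of the root.
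\end{IEEEproof}

The book inequality (\ref{eq:book}) is a special case.
Take all $m_w=0$, and take as inner nodes the words $cw'$ for which the letter counts $(i,j)$ of $w'$ lie in $S$.

Suppose that $|S|\ge2$, so that (\ref{eq:book}) is not the Zhang-Yeung inequality.
An inner node $w$ of greatest length then has $|w|\ge2$.
Delete its two children and set $m_w=1$.
The left side of (\ref{eq:tree}) stays the same, while the weight of $T(w)$ falls from $1$ to $\varphi(|w|,1)/|w|<1$.
Thus Theorem~\ref{thm_tree} strengthens every such book inequality.

\subsection{The Exponential Sequence}

\begin{thm}
\label{thm_exp}
Let $N\ge1$ and $m\ge0$ be integers, and put $\theta=\varphi(N,m)/N$.
Then (\ref{eq:form}) is an information inequality for
\begin{equation}
\label{eq:coef}
\begin{gathered}
k=(m+1)2^{N-1}-1,\\
\alpha=2^{N-2}\bigl(N-1+(N+1)\theta\bigr),\qquad
\beta=2^{N-2}\bigl(N-3+(N-1)\theta\bigr)+1 .
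\end{gathered}
\end{equation}
\end{thm}

\begin{IEEEproof}
Apply Theorem~\ref{thm_tree} to the tree whose leaves are all words of length $N$ beginning with $c$, with $m_w=m$.
There are $2^{l-1}$ nodes of length $l$, and the sum of $T(w)$ over them is $2^{l-2}\bigl((l+1)\tau_c+(l-1)\tau_d\bigr)$.
It remains to use
\[
\sum_{l=1}^{N-1}2^{l-2}(l+1)=2^{N-2}(N-1),\qquad
\sum_{l=1}^{N-1}2^{l-2}(l-1)=2^{N-2}(N-3)+1 ,
\]
both of which follow by induction on $N$.
\end{IEEEproof}

By (\ref{eq:values}), the case $m=0$ is the sequence (\ref{eq:dfz}), and the case $N=1$ is the sequence of Mat\'u\v{s}.
The case $(N,m)=(r,1)$ is
\[
k=2^r-1,\qquad
\alpha=r2^{r-1}-\frac{r+1}{8r}(2^r-2),\qquad
\beta=(r-2)2^{r-1}+1-\frac{r-1}{8r}(2^r-2).
\]
For every $r\ge2$, both coefficients are strictly smaller than those of (\ref{eq:dfz}), and hence than those of (\ref{eq:xws}).
Table~\ref{tab} gives some instances of Theorem~\ref{thm_exp}.

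\begin{table}[!t]
\renewcommand{\arraystretch}{1.2}
\caption{Coefficients $(\alpha,\beta)$ in inequality (\ref{eq:form})}
\label{tab}
\centering
\begin{tabular}{c|c|c|c|c}
$k$ & Xu-Wang-Sun & Dougherty-Freiling-Zeger & Theorem~\ref{thm_exp} & $(N,m)$\\
\hline
$3$ & $(6,1)$ & $(4,1)$ & $(29/8,\,7/8)$ & $(2,1)$\\
$7$ & $(26,7)$ & $(12,5)$ & $(11,\,9/2)$ & $(3,1)$\\
$15$ & $(100,33)$ & $(32,17)$ & $(30,14)$ & $(3,3)$\\
$31$ & $(364,133)$ & $(80,49)$ & $(72,41)$ & $(4,3)$
\end{tabular}
\end{table}

A larger gain appears when $m$ grows with $N$.

\begin{cor}
\label{cor_exp}
For every integer $N\ge2$, all $a,b,c,d$ satisfy
\begin{equation}
\label{eq:cor}
\Lambda\le\frac{I(a;b|c)}{(N+2)2^{N-2}-1}+\frac{N+1}2\,\tau_c+\frac{N-1}2\,\tau_d .
\end{equation}
Consequently, (\ref{eq:mainexp}) holds for every $k\ge2$.
\end{cor}

\begin{IEEEproof}
Take $m=\lceil N/2\rceil$.
Then $4m(N-m)\ge N^2-1\ge N(N-1)$, so (\ref{eq:phibound}) gives $\varphi(N,m)\le mN$, that is, $\theta\le m$.
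As $2^N\ge N+1$, the coefficients (\ref{eq:coef}) satisfy
\[
\alpha\le\frac{N+1}2(k+1)-2^{N-1}\le\frac{N+1}2\,k,\qquad
\beta\le\frac{N-1}2(k+1)-2^{N-1}+1\le\frac{N-1}2\,k .
\]
Dividing (\ref{eq:form}) by $k$, which is at least $(N+2)2^{N-2}-1$, proves (\ref{eq:cor}).

Now let $k\ge2$ be arbitrary.
Put $L=\log_2k$ and $N=\lceil L-\log_2L\rceil+3$.
Then $2^{N-2}\ge2k/L$.
Also $N+2\ge L/2+4$, because $\log_2L\le L/2+1$.
Hence $(N+2)2^{N-2}-1\ge k+8k/L-1\ge k$.
Since $N+1\le L-\log_2L+5$, multiplying (\ref{eq:cor}) by $k$ gives (\ref{eq:mainexp}).
\end{IEEEproof}

For comparison, take $r=N+1$ in (\ref{eq:dfz}) and divide the inequality by $k$.
Its coefficients of $\tau_c$ and $\tau_d$ are then slightly larger than those in (\ref{eq:cor}), and its coefficient of $I(a;b|c)$ is $1/(2^{N+1}-1)$.
For large $N$, inequality (\ref{eq:cor}) therefore divides this last coefficient by an unbounded factor, asymptotic to $N/8$.

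\subsection{The Quadratic Sequences}

Admissibility is symmetric in $a,b,c$, so both sequences of Mat\'u\v{s} from Section~\ref{sec_known} can be treated at once.

\begin{thm}
\label{thm_quad}
Let $(a',b',c')$ be any ordering of $(a,b,c)$.
For every integer $k\ge2$,
\begin{equation}
\label{eq:quad}
k\Lambda\le I(a';b'|c')+\frac{(k+1)(8k+3)}{20}\bigl(I(a';c'|b')+I(b';c'|a')\bigr).
\end{equation}
\end{thm}

\begin{IEEEproof}
Put $\tau=I(a';c'|b')+I(b';c'|a')$.
Let $n$ be an integer nearest to $(4k-1)/10$, so that $0\le n\le k$.
Add successive copies $u_1,\dots,u_{n+1}$ of $c'$ over $a'b'$, and write $U_j=u_1\cdots u_j$.
By Lemma~\ref{lem_test}, each triple $(a',b',u_j)$ is $\Lambda$-admissible.

Apply (\ref{eq:gamma3}) and (\ref{eq:subadd}) to the pair $a'b'$, with $u=u_{j+1}$ and $z=U_j$.
This gives
\[
\Lambda\le I(a';b'|U_j)-I(a';b'|U_{j+1})+j\tau,\qquad 1\le j\le n .
\]
Lemma~\ref{lem_chain} gives
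\[
(k-n)\Lambda\le I(a';b'|U_{n+1})+\varphi(n+1,k-n)\,\tau .
\]
The sum of these inequalities is $k\Lambda\le I(a';b'|c')+\alpha\tau$, where by (\ref{eq:phibound})
\begin{align*}
\alpha&\le\frac58\,n(n+1)+\frac{(k-n)(k+1)}2
=\frac{k(k+1)}2-\frac{(4k-1)^2}{160}+\frac58\Bigl(n-\frac{4k-1}{10}\Bigr)^2\\
&\le\frac{k(k+1)}2-\frac{(4k-1)^2-25}{160}
=\frac{(k+1)(8k+3)}{20}.
\end{align*}
This proves (\ref{eq:quad}).
\end{IEEEproof}

The coefficient in (\ref{eq:quad}) is smaller than $k(k+1)/2$ for every $k\ge2$.
The ordering $(a,b,c)$ gives (\ref{eq:mainquad}).
The ordering $(b,c,a)$ strengthens (\ref{eq:book2}), whose remaining case $k=1$ is again the Zhang-Yeung inequality.

Theorem~\ref{thm_quad} also narrows a gap discussed in \cite[Section 6]{Csi26}.
For $\Lambda>0$, put
\[
x=\frac{\Lambda}{\Lambda+2I(b;c|a)},\qquad y=\frac{I(a;b|c)+I(a;c|b)}{\Lambda+2I(b;c|a)}.
\]
The lower boundary $g(x)$ of this projection of the entropy region is placed there between $x^2$ and $(4/\ln2+o(1))x^2$ as $x\to0$.
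With $k=\lceil1/x\rceil$, inequality (\ref{eq:quad}) gives $1\le\frac12+(\frac25+o(1))\,y/x^2$.
Hence $g(x)\ge(\frac54-o(1))x^2$.

\subsection{Independence from the Book Inequalities and from Finite Lists}

We use one external result, due to Takahashi, in the form proved in \cite[Theorem 8]{Csi26}:
there are distributions with $\Lambda>0$ for which $(\tau_c+\tau_d)/\Lambda$ is arbitrarily small.

\begin{pro}
\label{pro_new}
Let $\mathcal F$ be a finite set of linear information inequalities in $a,b,c,d$.
The following holds for all sufficiently large integers $k$.
If (\ref{eq:form}) is a nonnegative linear combination of Shannon-type inequalities, book inequalities and members of $\mathcal F$, then $\alpha+\beta\ge k(\log_2k-2)$.
If moreover $\beta=0$, then $\alpha\ge k^2/2$.
In particular, for large $k$ neither (\ref{eq:mainexp}) nor (\ref{eq:mainquad}) is such a combination.
\end{pro}

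\begin{IEEEproof}
We use the coordinates on $\mathbb R^{15}$ of \cite{MS95,MC16}.
They consist of $\Lambda$, the four terms of $\tau_c$ and $\tau_d$, and the following ten quantities:
\begin{gather*}
I(a;b|c),\quad I(a;b|d),\quad I(c;d),\quad I(c;d|a),\quad I(c;d|b),\quad I(a;b|cd),\\
H(a|bcd),\quad H(b|acd),\quad H(c|abd),\quad H(d|abc).
\end{gather*}
In the dual basis, the vector belonging to $\Lambda$ is the polymatroid $V$ with value $2$ on singletons, $3$ on pairs other than $cd$, and $4$ on all other nonempty sets.
The other fourteen vectors are entropy functions, in which the variables not mentioned are constant:
\begin{itemize}
\item one uniform bit is shared by the variables in one of the sets $ac$, $bc$, $ad$, $bd$, $abd$, $abc$, $abcd$, $a$, $b$, $c$, $d$;
\item the variables in one of the sets $acd$, $bcd$, $abcd$ are uniform bits subject to even parity.
\end{itemize}
These fourteen vectors are linear rank functions, so they satisfy all six forms of the Ingleton inequality.
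The vector $V$ violates only the form $\Lambda\le0$.
Thus a point with nonnegative coordinates satisfies the Shannon-type inequalities and the other five Ingleton inequalities.
Among the book inequalities, only (\ref{eq:book}), (\ref{eq:book2}) and their images under $a\leftrightarrow b$ and $c\leftrightarrow d$ need to be checked at such a point.

For an integer $n\ge2$, define two points with $\Lambda=n$.
At $P_n$, the four terms of $\tau_c$ and $\tau_d$ equal $1/2$, and the other ten coordinates equal $2^n$.
At $P'_n$, the two terms of $\tau_c$ equal $1/2$, and the other twelve coordinates equal $n^2/2$.
Both points are invariant under $a\leftrightarrow b$, and $P_n$ is also invariant under $c\leftrightarrow d$.

Inequality (\ref{eq:book2}) and its images hold at both points, because $I(a;b|c)\ge n$ and $I(a;b|d)\ge n$.
At $P_n$, the left side of (\ref{eq:book}) is at most $\sum_{l=1}^n2^{l-1}(n-l)<2^n$.
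At $P'_n$ we have $\tau_d=n^2$, so only terms with $j=0$ can be positive, and they sum to at most $n(n-1)/2$.
In the image of (\ref{eq:book}) under $c\leftrightarrow d$, all terms on the left are negative at $P'_n$.
So both points satisfy all book inequalities.

Write a member of $\mathcal F$ as $\mu\Lambda\le\sum_i\mu_i\kappa_i$, where the $\kappa_i$ are the fourteen other coordinates.
Evaluating it at the fourteen entropy functions shows that all $\mu_i\ge0$.
If $\mu\le0$, it holds at both points.
If $\mu>0$, the result quoted above forces $\mu_i>0$ for one of the ten displayed coordinates.
That coordinate is at least $n^2/2$ at both points, so the inequality holds there for large $n$.
As $\mathcal F$ is finite, both points satisfy all of $\mathcal F$ for large $n$.

Any combination as in the statement therefore holds at these points.
At $P_n$ with $n=\lfloor\log_2k\rfloor$, it gives $\alpha+\beta\ge kn-2^n\ge k(\log_2k-2)$.
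If $\beta=0$, then at $P'_k$ it gives $\alpha\ge k^2-k^2/2$.
\end{IEEEproof}

\section{Discussion and Future Work}
\label{sec_dis}

Proposition~\ref{pro_new} applies in particular to the finite lists in \cite{XWS08,DFZ11,Csi16,Cha26}.
It concerns large $k$ only, and we have not compared the small members of our family with those lists.
Nor does it cover the further families generated by the extension rules of \cite{DFZ11}.

We do not claim that the new coefficients are optimal.
In the quadratic case, the ratio $g(x)/x^2$ is now confined asymptotically to the interval $[5/4,\,4/\ln2]$.
In the exponential case, the leading term $\frac k2\log_2k$ is unchanged, and this paper does not decide whether it can be lowered.

Lemma~\ref{lem_chain} uses the joint distribution of $c$ and $d$ only through the admissibility of $(a,b,c)$ and $(a,b,d)$.
It ignores the term $I(a;b|dz)$ in (\ref{eq:test}), as well as the terms dropped in the proof of Lemma~\ref{lem_test}.
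Keeping these terms along the chain, or replacing the chain by a branching pattern of copies, may give stronger inequalities.

\end{document}
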